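# Does Model Error Compound? Horizon-Free Regret Bounds for Reinforcement Learning without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizon-free regret bounds for reinforcement learning with general function approximation assume that the environment belongs to the model class. Without this assumption, existing analyses pay for the model error at each of the $H$ steps. We determine when that cost can be avoided. Let the environment be arbitrary, possibly non-Markov, and let some model reproduce its rollouts within total variation $\varepsilon$. For classes of generalized Eluder dimension $d$, the optimal additional regret over $K$ episodes is $\tilde\Theta(\sqrt{d\min\{d,H\}}\,\varepsilon K)$, and weighted least squares attains it. For linear mixture models it is $\tilde\Theta(\sqrt d\,\varepsilon K)$, as for linear bandits. If the model is accurate only from the initial state, the optimal term for general classes is $\tilde\Theta(d\varepsilon K)$, which is still horizon-free. In contrast, accurate multi-step state predictions do not suffice: every algorithm can lose $\tilde\Omega(H\sqrt d\,\varepsilon K)$ even when all of them are $\varepsilon$-accurate.

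## 1 Introduction

Jiang and Agarwal (2018) asked whether a long planning horizon makes Reinforcement Learning (RL) harder than bandits when the total reward is at most one. Huang, Zhong, Wang and Yang (2024) showed that it does not, up to logarithms, for general model classes. Their algorithm UCRL-WVTR has regret $\tilde O(\sqrt{d\ell\mathcal Q^*}+d\ell)$. Here $d$ is the generalized Eluder dimension, $\ell$ is the log-covering number, and $\mathcal Q^*\le K$ depends on the instance.

That theorem controls statistical error and requires the class to contain the true transition kernel. The familiar difficulty with long horizons is approximation error: the model is slightly wrong, and its mistakes accumulate. Some loss is inevitable if every model in the class produces poor long rollouts. But if one model produces good ones, a learner might hope to compete with it at a cost independent of $H$. We therefore ask:

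> *Can a learner compete with the best model in its class without paying for the horizon?*

The answer depends on how the error $\varepsilon$ of the best model is measured. We call $\mathsf A$ the *amplification factor* of a regret bound $\tilde O(\sqrt{d\ell K}+\mathsf A\varepsilon K)$. We obtain the following optimal factors, up to logarithms.

| The best model predicts within $\varepsilon$ | Linear mixtures | General classes |
|---|---|---|
| each future state, from every history | $H\sqrt d$ | $H\sqrt d$ |
| the future trajectory, from every history | $\sqrt d$ | $\sqrt{d\min\{d,H\}}$ |
| the trajectory, from the initial state only | between $\sqrt d$ and $d$ | $d$ |

Our contributions are as follows.

- **Horizon-free learning without realizability.** We prove a regret bound $\tilde O(\sqrt{d\ell\mathcal Q}+d\ell+d\varepsilon K)$ in arbitrary non-Markov environments, where $\mathcal Q$ is the total variance of the returns. At $\varepsilon=0$ this gives the rate of Huang et al. without their hierarchy of moment estimators.
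- **A separation between linear and general function approximation.** Linear mixture models admit regret $\tilde O(d\sqrt K+\sqrt d\,\varepsilon K)$, the optimal rate for misspecified linear bandits. For general classes the factor grows like $\sqrt H$ until $H=d$, and then stops growing.
- **A limit on multi-step prediction.** A model whose state predictions are accurate at every look-ahead gives, in the worst case, no better guarantee than a model that is accurate for one step.

**Road Map.** Section 2 reviews earlier work and Section 3 defines the setting. Section 4 presents the algorithms and theorems, and Section 5 concludes. The appendices contain complete proofs.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\iota=\log(8KH/\delta)$ for $\delta\in(0,1)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithmic factors. The projection of $x$ onto $[-\kappa,\kappa]$ is $[x]_\kappa$. We write $Pg$ and $\mathbb V_Pg$ for the mean and variance of $g$ at the next state under a kernel $P$.

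## 2 Related Work

**Horizon-Free Regret in RL.** The tabular theory runs from Wang et al. (2020) and Zhang et al. (2021) to the asymptotically optimal bound of Zhou et al. (2026). Zhou and Gu (2022) obtained the optimal rate for linear mixture MDPs. Huang et al. (2024) treated general classes by weighted value-targeted regression, building on Ayoub et al. (2020). Wang et al. (2024) used maximum likelihood and bounded regret by the variance of the returns. All these results assume realizability.

**Misspecification and Corruption.** For linear bandits the amplification factor is $\tilde\Theta(\sqrt d)$ (Du et al., 2020; Lattimore et al., 2020). Our lower bounds follow their strategy of hiding one good action among many. In RL, Jin et al. (2020), Zanette et al. (2020) and Ye et al. (2023, 2024) measure error one step at a time, and their bounds are polynomial in $H$. We use the uncertainty weighting of He et al. (2022) and Ye et al. (2023) to limit the influence of a transition.

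**Compounding Errors.** Talvitie (2014) and Venkatraman et al. (2015) proposed training models for multi-step accuracy. Rohatgi et al. (2025) studied trajectory-level misspecification in imitation learning, where there is no exploration. They showed that next-token prediction loses a factor $H$, whereas the $\rho$-estimator of Baraud et al. (2017) does not. Our clipped tournament belongs to the same family of robust tests, which goes back to Huber (1965).

## 3 Preliminaries

**Environments and Models.** The state and action spaces $\mathcal S,\mathcal A$ are finite and arbitrarily large. Every episode starts at the same state $s_1$. A history is $\tau_h=(s_1,a_1,\dots,s_h)$, and a policy maps histories to actions. The *environment* is an arbitrary kernel $P^*(\cdot\mid\tau_h,a)$, defined at every history. The learner has a class $\mathcal P$ of time-homogeneous Markov kernels, called *models*.

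Rewards $r_h(s,a)\ge0$ are known. Their sum is at most one on every trajectory that the environment can produce, and on every trajectory that a model can produce from any state and step. Let $R$ be the return of an episode, $V^\pi$ its mean in the environment, and $V^*=\max_\pi V^\pi$. For the policies $\pi^k$ played by the learner, set
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k}),\qquad \mathcal Q=\sum_{k=1}^K\mathrm{Var}^{\pi^k}(R).$$

**Definition 3.1 (Model errors).** Run the same policy from the same history $\tau_h$ under $P^*$ and under a model $P$.

- The *marginal error* $\varepsilon_{\rm mar}(P)$ is the largest total variation distance between the two laws of $s_t$, over policies, histories and $h<t\le H+1$.
- The *rollout error* $\varepsilon_{\rm roll}(P)$ is the largest such distance between the laws of $(s_{h+1},\dots,s_{H+1})$, over policies and histories.
- The *episode error* $\varepsilon_{\rm ep}(P)$ is defined like the rollout error, but with $h=1$ only.

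Data processing and a step-by-step coupling give
$$\max\{\varepsilon_{\rm mar},\varepsilon_{\rm ep}\}\le\varepsilon_{\rm roll}\le H\varepsilon_{\rm mar}.$$
A learner that is handed $P$ and plans in it loses at most $2\varepsilon_{\rm ep}(P)$ per episode.

Trajectory errors can be far smaller than the sum of the one-step errors. Misjudging a fair coin by $\varepsilon/\sqrt H$ at every step gives rollout error $O(\varepsilon)$. Episode error $\varepsilon$ even permits an event of probability $\varepsilon$ after which the model is entirely wrong.

**Generalized Eluder Dimension.** Following Huang et al., let $\mathcal F=\{f_P:P\in\mathcal P\}$, where $f_P(z)=[PV](s,a)$ for $z=(s,a,V)$ and $V:\mathcal S\to[0,1]$. Then $\|f_P-f_{P'}\|_\infty$ is the largest one-step total variation distance between $P$ and $P'$. Fix a smallest $(KH)^{-2}$-cover $\mathcal C\subseteq\mathcal F$ in this norm, and put $\ell=1+\log|\mathcal C|$.

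For a dataset $\mathcal D$ of points $z$ with weights $w$, define
$$\|f\|_{\mathcal D}^2=\sum_{(z,w)\in\mathcal D}wf(z)^2,\qquad D^2(z;\mathcal D)=\sup_{f,g\in\mathcal F}\frac{(f(z)-g(z))^2}{1+\|f-g\|_{\mathcal D}^2}.$$

**Definition 3.2 (Agarwal et al., 2023; Huang et al., 2024).** The generalized Eluder dimension is
$$\dim_{\mathcal F}=\sup\sum_t\min\big\{1,\ w_tD^2\big(z_t;\{(z_s,w_s)\}_{s<t}\big)\big\},$$
where the supremum is over sequences of at most $2KH$ points with weights in $(0,KH]$. We write $d=\max\{1,\dim_{\mathcal F}\}$.

**Linear Mixture Models.** Here $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ for $\theta$ in a compact set $\Theta\subset\mathbb R^d$ of valid parameters with norm at most $B_\Theta$. The vectors $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ have norm at most one for all $V:\mathcal S\to[0,1]$. In statements about these models, $d$ is the ambient dimension. Both $\dim_{\mathcal F}$ and $\ell$ are then $\tilde O(d)$ (Huang et al., 2024, Section 3).

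## 4 Main Results

The algorithms take an error bound $\varepsilon$ as input, a requirement that Corollary 4.4 removes. We assume $1/(KH)\le\varepsilon\le1/4$. Smaller values can be rounded up without changing the bounds, and larger values make them trivial.

### 4.1 Algorithm Description

**Algorithm 1 (general classes).** The inputs are $\Lambda\ge1$, $\gamma\in(0,1]$, $\sigma>0$ and an estimator. Set $\beta=200\Lambda$, $L=42\iota$ and $\mathcal D_1=\varnothing$. In episode $k$:

1. Compute an estimate $\hat f_k\in\mathcal F$, and let $b_k(z)=\min\{1,\sqrt\beta\,D(z;\mathcal D_k)\}$.
2. Starting from $V_{k,H+1}=0$, compute
$$V_{k,h}(s)=\max_a\min\{1,\ r_h(s,a)+(\hat f_k+b_k)(s,a,V_{k,h+1})\}.$$
Play the maximizing policy $\pi^k$.
3. At step $h$, form
$$z_h=(s_h,a_h,V_{k,h+1}),\qquad W_h=(V_{k,h+1}-\hat f_k(z_h))^2,\qquad z_h'=(s_h,a_h,W_h),$$
$$u_h=b_k(z_h)+b_k(z_h'),\qquad v_h=\min\{1,(\hat f_k+b_k)(z_h')\},\qquad w_h=\frac1{\max\{v_h,\sigma^2,u_h/\gamma\}}.$$
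4. Let $T$ be the first $h$ with $\sum_{j\le h}u_j\ge1$ or $\sum_{j\le h}v_j\ge L$, or $H$ if there is none. For each $h\le T$, add $z_h$ and $z_h'$ to the dataset, both with weight $w_h$. Their labels are $V_{k,h+1}(s_{h+1})$ and $W_h(s_{h+1})$.

**A Self-Bounding Second Moment.** The planning rule and the form of the weights come from UCRL-WVTR. The centered square $W_h$ replaces its high-order moment estimator. Since $W_h\in[0,1]$, its mean bounds the variance of both labels, so no further moment is needed.

**Two Estimators.** Let $\mathcal L_i(f)=\sum w(f(z)-y)^2$, summed over the points and labels stored in episode $i$. The *least squares estimator* minimizes $\sum_{i<k}\mathcal L_i$ over $\mathcal F$.

The *clipped tournament* limits the influence of a whole episode. With $\kappa=90\iota\gamma$ and $\mathcal F_1=\mathcal C$, it sets
$$\mathcal F_{k+1}=\Big\{f\in\mathcal F_k:\ \sum_{i\le k}[\mathcal L_i(f)-\mathcal L_i(g)]_\kappa\le32\Lambda\ \text{ for all }g\in\mathcal F_k\Big\}.$$
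It returns any $\hat f_k\in\mathcal F_k$. Here and below, the choice is arbitrary if a candidate set is empty.

**Aggregated Targets for Linear Mixtures.** A linear model lets us compress an episode into one measurement. Fix $\theta$, let $V_h$ be the optimal value functions of $P_\theta$, and play its optimal Markov policy. Put
$$m_h=[P_\theta V_{h+1}](s_h,a_h),\qquad y_h=V_{h+1}(s_{h+1}),\qquad J=\lceil\log_2(6K)\rceil.$$
Split the steps into consecutive blocks $1,2,\dots$, closing a block as soon as its sum of $(m_h-y_h)^2$ reaches $9$. Let $T$ be the step that closes block $J$, or $H$ if there is none. For $h\le T$ in block $j$, set $c_h=1+2^{j-J+1}m_h\in[1,3]$. The measurement is
$$x=\sum_{h\le T}c_h\phi_{V_{h+1}}(s_h,a_h),\qquad y=\sum_{h\le T}c_hy_h. \tag{1}$$

**Algorithm 2 (linear mixtures).** Let $\rho(n)=C\iota^2(\sqrt n+\varepsilon n)$ for a large absolute constant $C$. Set
$$I=\lceil d\log_2(2+36B_\Theta^2K^2H^2)\rceil,\qquad\Gamma=2+2\sqrt I,\qquad\Theta_1=\Theta.$$
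In phase $i$:

1. Choose $\theta_i\in\Theta_i$ with the largest optimal value $V^*_{\theta_i}$.
2. Play its optimal policy until, after $n$ episodes of this phase, $\sum(V^*_{\theta_i}-R)>\Gamma\rho(n)$.
3. Let $(X_i,Y_i)$ be the sum of the measurements (1) in this phase, divided by $\rho(n)$. Set $\Theta_{i+1}=\{\theta\in\Theta_i:|\langle\theta,X_i\rangle-Y_i|\le1\}$.

### 4.2 Computational Complexity

With least squares, Algorithm 1 uses the same operations as UCRL-WVTR: weighted regression, evaluation of $D$, and value iteration with a bonus. It fits one model per episode and is oracle-efficient in the same sense. We make no efficiency claim for the clipped tournament or for Algorithm 2.

### 4.3 Regret Bounds

**Theorem 4.1 (General classes).** *Suppose some model has error at most $\varepsilon$ of the indicated type. With probability at least $1-4\delta$, Algorithm 1 satisfies the corresponding bound.*

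| | Error | Estimator | $\mathrm{Regret}(K)$ |
|---|---|---|---|
| (a) | episode | clipped tournament | $\tilde O(\sqrt{d\ell\mathcal Q}+d\ell+d\varepsilon K)$ |
| (b) | rollout | least squares | $\tilde O(\sqrt{d\ell\mathcal Q}+d\ell+d\varepsilon K)$ |
| (c) | rollout | least squares | $\tilde O(\sqrt{d\ell K}+\sqrt{dH}\,\varepsilon K)$ |
| (d) | marginal | least squares | $\tilde O(\sqrt{d\ell K}+H\sqrt d\,\varepsilon K)$ |

*In (a) and (b), the parameters are*
$$\Lambda=\ell+\iota,\qquad\sigma^2=\frac1{KH},\qquad\gamma=\frac{\min\{1,\ell/(\varepsilon K)\}}{220\iota}.$$
*In (c) and (d), they are $\Lambda=\ell+\iota+1600HK\eta^2$, $\sigma^2=1/H$ and $\gamma=1$. Here $\eta^2=288\iota\varepsilon^2$ in (c) and $\eta^2=H\varepsilon^2$ in (d).*

*Proof.* See Appendix B. ∎

Choosing between (b) and (c) gives the factor $\sqrt{d\min\{d,H\}}$.

**The Quantity $\mathcal Q$.** Since $R\in[0,1]$, we have $\mathcal Q\le V^*K$, so (a) and (b) imply first-order bounds. In a Markov environment, $R-V^*$ is a martingale minus the sum $G$ of the nonnegative Bellman gaps. The expected remaining gaps never exceed one, so $\mathbb EG^2\le2\mathbb EG$. Hence
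$$\mathcal Q\le2\sum_k\mathbb E^{\pi^k}\sum_h\mathbb V_{P^*}V^*_{h+1}+4\,\mathrm{Regret}(K).$$
Thus $\mathcal Q$ can also be replaced by the expected total variance of the optimal value function.

**Theorem 4.2 (Linear mixtures).** *If some $P_\theta$ has rollout error at most $\varepsilon$, then with probability at least $1-4\delta$ Algorithm 2 has regret $\tilde O(d\sqrt K+\sqrt d\,\varepsilon K)$.*

*Proof.* See Appendix C. ∎

The first term is optimal for $K\gtrsim d^2$, even under realizability (Zhou and Gu, 2022). The next theorem gives the lower bounds in the table of Section 1.

**Theorem 4.3 (Lower bounds).** *Let $K,d\ge1$, $H\ge3$ and $\varepsilon\in(0,1]$. In each case below there are $2K$ models and $2K$ time-homogeneous Markov environments, each within error $\varepsilon$ of one of the models. Every algorithm has expected regret at least $\frac K{12}\min\{1,\mathsf A\varepsilon\}$ in one of these environments.*

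| | Error | Class | $\mathsf A$ |
|---|---|---|---|
| (a) | episode | $\dim_{\mathcal F}\lesssim d\log^3(dKH)$ | $d$ |
| (b) | rollout | $\dim_{\mathcal F}\lesssim d\log^3(dKH)$ | $\sqrt{d\min\{d,H\}}$ |
| (c) | rollout | linear mixture, dimension $\le d$ | $c\sqrt d/\log(2K)$ |
| (d) | marginal | linear mixture, dimension $\le d$ | $cH\sqrt d/\log(2K)$ |

*Here $c,C>0$ are absolute constants. Parts (c) and (d) assume $d\ge C\log^2(2K)$, and (d) assumes $H\ge10$.*

*Proof.* See Appendix D. ∎

In all four constructions, planning in the accurate model gives an exactly optimal policy. The entire loss comes from having to learn.

**Corollary 4.4 (Unknown error).** *Each amplification factor $\mathsf A$ in Theorems 4.1 and 4.2 can be attained without knowing $\varepsilon$. The regret is $\tilde O(\sqrt{d\ell K}+\mathsf A\varepsilon K)$ with probability at least $1-\delta$, with $\ell$ replaced by $d$ for Theorem 4.2.*

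*Proof.* See Appendix E. ∎

### 4.4 Proof Sketch

**Accumulation of Errors.** One-step total variation errors can sum to $\sqrt H\varepsilon$. The first lemma shows that they sum to only $O(\varepsilon)$ when tested against targets of bounded total variance.

**Lemma 4.5.** *Fix a policy. Let $P,P'$ be history-dependent kernels whose rollouts from every history are within total variation $\varepsilon\le1/4$. Let $g_h:\mathcal S\to[0,1]$ be determined by $\tau_h$. Suppose that $v\ge1$ and $\mathbb E_P[\sum_{j\ge h}\mathbb V_Pg_j\mid\tau_h]\le v$ at every history. Then, at every history,*
$$\mathbb E_{P'}\Big[\sum_{j\ge h}|P'g_j-Pg_j|\ \Big|\ \tau_h\Big]\le12\sqrt v\,\varepsilon. \tag{2}$$
*Moreover, the one-step total variation distances $t_j$ satisfy*
$$\mathbb E_{P'}\Big[\sum_{j\ge h}t_j^2\ \Big|\ \tau_h\Big]\le144\varepsilon^2. \tag{3}$$

Inequality (3) is an adaptive counterpart of a bound of Kontorovich (2025) for product measures. The two inequalities bound the bias of least squares in two ways, giving the factors $d$ and $\sqrt{dH}$. They can fail under episode error, where we clip the loss differences instead.

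**One Measurement per Episode.** The second lemma shows that measurement (1) detects excessive optimism on every trajectory, although its quadratic variation is only logarithmic. It is in the spirit of the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).

**Lemma 4.6.** *In every episode played with parameter $\theta$, measurement (1) satisfies $\langle\theta,x\rangle-y\ge V^*_\theta-R-1/K$.*

Theorem 4.2 then follows from an elimination argument like that of Jiang et al. (2017), with one constraint for all $H$ steps.

## 5 Conclusion

Horizon-free learning does not require a correct model class. It suffices that some model reproduce trajectories accurately, whereas accurate prediction of individual states is not enough. The price of model error also separates linear mixtures from general classes of the same dimension. For episode error, two questions remain open: the exact factor for linear mixtures, and whether a regression oracle suffices to attain the factor $d$.

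## Appendix A. Proof of Lemma 4.5

Let $m$ be the maximum of the left side of (2) over all histories, and start from a maximizing history $\tau_h$. Define
$$Z_t=\sum_{j=h}^t\operatorname{sign}(P'g_j-Pg_j)\,\big(g_j(s_{j+1})-Pg_j\big).$$
Let $E$ be the event that $|Z_t|\ge2\sqrt v$ for some $t$. Let $T$ be the first such $t$, or $H$ outside $E$. Then $|Z_T|\le3\sqrt v$.

Under $P$ the process is a martingale, so $\mathbb E_PZ_T=0$ and $\mathbb E_PZ_T^2\le v$. Thus $E$ has probability at most $1/4$ under $P$, and at most $1/2$ under $P'$. Changing measure also gives
$$\mathbb E_{P'}\sum_{j=h}^T|P'g_j-Pg_j|=\mathbb E_{P'}Z_T\le6\sqrt v\,\varepsilon.$$
There are terms after $T$ only on $E$, and their sum has conditional expectation at most $m$. Therefore $m\le6\sqrt v\,\varepsilon+m/2$, which proves (2).

For (3), note that $t_j\le\varepsilon$. Let $E_j\subseteq\mathcal S$ attain the distance $t_j$, and take $g_j=(t_j/\varepsilon)\mathbf 1_{E_j}$. Then $|P'g_j-Pg_j|=t_j^2/\varepsilon$, and $g_j$ has variance at most $t_j^2/\varepsilon^2$ under either kernel.

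Let $n$ be the maximum of $\mathbb E[\sum_{j\ge h}t_j^2\mid\tau_h]/\varepsilon^2$ over both kernels and all histories. If $n\ge1$, apply (2) in both directions with $v=n$. This yields $n\le12\sqrt n$, so $n\le144$. ∎

## Appendix B. Proof of Theorem 4.1

Fix a reference model $\bar P$ with $\varepsilon_{\rm ep}(\bar P)\le\varepsilon_0$, and let $\bar f=f_{\bar P}$. Write $\|\cdot\|_k=\|\cdot\|_{\mathcal D_k}$. Given the preceding episodes, $\mathbb E_k$ denotes expectation over episode $k$ in the environment. Bars denote expectations, probabilities and values when the same episode is run in $\bar P$.

Call episode $k$ *valid* if $1+\|\hat f_k-\bar f\|_k^2\le\beta$. Validity is determined before the episode and implies $|\hat f_k-\bar f|\le b_k$ everywhere. On every trajectory, the stopping rule ensures
$$B_k:=\sum_{h\le T}u_h\le3,\qquad\Sigma_k:=\sum_{h\le T}v_h\le L+1.$$

### B.1 Optimism and Total Variance

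Consider a valid episode and drop the index $k$. Since $\bar PW_h=\mathbb V_{\bar P}V_{h+1}+(\bar f-\hat f)^2(z_h)$ and $W_h\in[0,1]$,
$$\max\{\mathbb V_{\bar P}V_{h+1},\mathbb V_{\bar P}W_h\}\le\bar PW_h\le v_h\le\mathbb V_{\bar P}V_{h+1}+2u_h. \tag{4}$$

**Lemma B.1.** *In a valid episode, $V_h\ge\bar V_h^*$ for all $h$, and*
$$\bar{\mathbb E}\Big[\sum_{j=h}^Tv_j\ \Big|\ \tau_h\Big]\le21\quad\text{at every history}, \tag{5}$$
$$V_1(s_1)-\bar V_1^\pi(s_1)\le3\bar{\mathbb E}B+\frac1K,\qquad\bar{\mathbb E}\Sigma\le2\overline{\mathrm{Var}}(R)+12\bar{\mathbb E}B+\frac2K. \tag{6}$$

*Proof.* Optimism follows by backward induction from $\hat f+b\ge\bar f$ and $\bar V_h^*\le1$. Validity also gives $V_h(s_h)\le r_h+\bar PV_{h+1}+2u_h$.

If functions $Y_h$ take values in $[0,1]$ and $Y_h(s_h)\le\bar PY_{h+1}+e_h$ with $e_h\ge0$, then
$$\mathbb V_{\bar P}Y_{h+1}\le\bar PY_{h+1}^2-Y_h(s_h)^2+2e_h. \tag{7}$$
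Apply (7) with $Y=V$ and $e_h=r_h+2u_h$. Telescoping and using (4) bounds the left side of (5) by $1+2+12+6=21$.

Lemma F.3 now gives $\bar{\mathbb P}(\Sigma\ge L)\le2e^{-\iota}\le1/K$. Hence
$$\bar{\mathbb P}(T<H)\le\bar{\mathbb E}B+1/K.$$

Next take $Y_h=V_h-\bar V_h^\pi\in[0,1]$, for which $e_h=2u_h$ and $Y_{H+1}=0$. Telescoping gives $Y_1(s_1)\le2\bar{\mathbb E}B+\bar{\mathbb P}(T<H)$, the first part of (6). By (7),
$$\bar{\mathbb E}\sum_{h\le T}\mathbb V_{\bar P}Y_{h+1}\le\bar{\mathbb P}(T<H)+4\bar{\mathbb E}B.$$
The second part follows from (4), the inequality $\mathbb V_{\bar P}V\le2\mathbb V_{\bar P}\bar V^\pi+2\mathbb V_{\bar P}Y$, and the law of total variance $\bar{\mathbb E}\sum_{h\le H}\mathbb V_{\bar P}\bar V^\pi_{h+1}=\overline{\mathrm{Var}}(R)$. ∎

### B.2 Regret Analysis

**Lemma B.2.** *With probability at least $1-2\delta$, if all episodes are valid then*
$$\mathrm{Regret}(K)\lesssim\sqrt{\beta d(\mathcal Q+KH\sigma^2)}+\beta d/\gamma+\iota\varepsilon_0K+\iota^2.$$

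*Proof.* Order the stored points by time. Within a step, put the point with the larger bonus first.

Before step $T$, all bonuses are below one, so $b_k^2=\beta D^2(\cdot;\mathcal D_k)$ there. Also $wb_k\le\gamma\le1$ at every stored point. The points before step $T$ therefore satisfy $\sum wD^2(z;\mathcal D_k)\le1$. Adding them to $\mathcal D_k$ at most doubles $1+\|f-g\|^2$, for any $f,g\in\mathcal F$.

Let $z$ be the first point of a step $h\le T$, and let $\mathcal D$ contain all earlier points. Then
$$w_hu_h^2\le4w_hb_k(z)^2\le8\beta\min\{1,w_hD^2(z;\mathcal D)\}.$$
Consequently $\sum_k\sum_{h\le T}w_hu_h^2\le8\beta d$.

If $w_h=\gamma/u_h$, then $u_h=w_hu_h^2/\gamma$. Otherwise $u_h\le\sqrt{w_hu_h^2(v_h+\sigma^2)}$. By Cauchy–Schwarz,
$$\sum_kB_k\le\frac{8\beta d}\gamma+\sqrt{8\beta d\Big(\sum_k\Sigma_k+KH\sigma^2\Big)}. \tag{8}$$

The mean of a $[0,c]$-valued function of an episode changes by at most $c\varepsilon_0$ between $\bar P$ and the environment. In particular,
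$$V^*\le\bar V_1^*(s_1)+\varepsilon_0,\qquad\overline{\mathrm{Var}}(R)\le\bar{\mathbb E}(R-\mathbb E_kR)^2\le\mathrm{Var}^{\pi^k}(R)+\varepsilon_0.$$
Lemma B.1 thus yields
$$V^*-V^{\pi^k}\lesssim\mathbb E_kB_k+\varepsilon_0+\frac1K,\qquad\mathbb E_k\Sigma_k\lesssim\mathrm{Var}^{\pi^k}(R)+\mathbb E_kB_k+\iota\varepsilon_0+\frac1K.$$

Let $X=\sum_k\mathbb E_kB_k$. Applying Lemma F.2 to $B_k$ and to $\Sigma_k$ in (8) gives
$$X\lesssim\beta d/\gamma+\iota+\sqrt{\beta d(\mathcal Q+X+\iota\varepsilon_0K+\iota^2+KH\sigma^2)}.$$
Solving for $X$ with the AM–GM inequality, and using $\gamma\le1$, proves the lemma. ∎

### B.3 Concentration of the Estimators

For $f\in\mathcal C$, put $\Delta=f-\bar f$. Summing over the points stored in episode $k$, define
$$N_k=\sum w\Delta(z)^2,\qquad M_k=\sum w\Delta(z)(y-\bar f(z)).$$
Then $\mathcal L_k(f)-\mathcal L_k(\bar f)=N_k-2M_k$.

For $q\ge1$, call episode $k$ *$(f,q)$-good* if it is valid and $1+\|\Delta\|_k^2\le q^2\beta$. This is determined before the episode and implies $|\Delta|\le qb_k$. In such an episode, the coefficients $\alpha_h=w_h(|\Delta(z_h)|+|\Delta(z_h')|)$ satisfy
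$$\alpha_h\le q\gamma,\qquad\sum_{h\le T}\alpha_h^2v_h\le\sum_{h\le T}\alpha_h^2/w_h\le2N_k. \tag{9}$$

**Lemma B.3 (Clipped tournament).** *Use the parameters of part (a). Suppose $\bar f\in\mathcal C$ and $\varepsilon_0\le2\varepsilon$. Then all episodes are valid with probability at least $1-\delta$.*

*Proof.* Fix an $(f,1)$-good episode and let $S_k=N_k-2M_k$. We have $N_k\le\gamma B_k\le3\gamma$.

Under $\bar P$, $M_k$ is a sum of martingale differences, one per step. By (4), they are bounded by $\alpha_h$ and have conditional variances at most $\alpha_h^2v_h$. Lemma F.1 and (9) give
$$\bar{\mathbb E}\,e^{M_k/8-N_k/32}\le1,\qquad\bar{\mathbb E}\,e^{-M_k/\gamma-\Sigma_k}\le1.$$
By the second inequality, with $\bar{\mathbb P}$-probability at least $1-1/K$,
$$S_k\le3\gamma+2\gamma(L+1+\log K)\le\kappa.$$

Let $Z_k=(N_k/2-[S_k]_\kappa)/16$. If $S_k\le\kappa$, then $Z_k\le M_k/8-N_k/32$. Otherwise $Z_k\le0$. Hence $\bar{\mathbb E}e^{Z_k}\le1+1/K$.

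On every trajectory, $|Z_k|\le\kappa/8$. Since $\kappa\le1$, the variable $e^{Z_k}$ lies in an interval of length at most $\kappa$. Changing measure gives
$$\mathbb E_ke^{Z_k}\le1+1/K+2\kappa\varepsilon.$$
The parameters satisfy $2\kappa\varepsilon K\le\ell$. By Ville's inequality and a union bound, with probability at least $1-\delta$, all $f\in\mathcal C$ and $k\le K$ satisfy
$$\sum_{i\le k,\ (f,1)\text{-good}}\big(N_i/2-[S_i]_\kappa\big)\le16\big(\log(|\mathcal C|/\delta)+1+\ell\big)\le32\Lambda. \tag{10}$$

We show by induction that $\bar f\in\mathcal F_k$ and that $1+\|f-\bar f\|_k^2\le\beta$ for all $f\in\mathcal F_k$. This holds at $k=1$. If it holds up to $k$, then every episode $i\le k$ is $(f,1)$-good for every $f\in\mathcal F_k$.

By (10), $-\sum_{i\le k}[S_i]_\kappa\le32\Lambda$ for every such $f$, so $\bar f$ survives. Any surviving $f$ has $\sum_{i\le k}[S_i]_\kappa\le32\Lambda$. Then (10) gives $\|f-\bar f\|_{k+1}^2\le128\Lambda\le\beta-1$. ∎

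For least squares, define the bias at a stored step by
$$\mu_h=|(P^*-\bar P)V_{k,h+1}|+|(P^*-\bar P)W_h|.$$

**Lemma B.4 (Least squares).** *Let $\Lambda\ge\ell+\iota$ and $\sigma^2\ge1/(KH)$. With probability at least $1-\delta$, the following holds for all $k$. If episodes $1,\dots,k$ are valid and their stored steps satisfy*
$$\gamma\sum\mu_h\le\Lambda\qquad\text{or}\qquad\sum w_h\mu_h^2\le\Lambda/400, \tag{11}$$
*then episode $k+1$ is valid.*

*Proof.* In a valid episode, both labels have true conditional variance at most $P^*W_h\le v_h+\mu_h$. The contribution of step $h$ to $M_i$ therefore has conditional mean at most $\alpha_h\mu_h$ and conditional variance at most $\alpha_h^2(v_h+\mu_h)$. It differs from its mean by at most $\alpha_h$.

Apply Lemma F.1 with $\lambda=1/(8q)$ to the $(f,q)$-good episodes. Take a union bound over $f\in\mathcal C$ and powers of two $1\le q\le8KH$. By (9), with probability at least $1-\delta$, the sums over good episodes satisfy at all times
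$$\sum M_i\le\frac14\sum N_i+\frac98\sum\alpha_h\mu_h+8q\Lambda. \tag{12}$$

Let $f\in\mathcal C$ be closest to $\hat f_{k+1}$. The total weight is at most $2K^2H^2$, so replacing $\hat f_{k+1}$ by $f$ changes both the loss and the squared distance to $\bar f$ by at most $4$.

Put $N=\|f-\bar f\|_{k+1}^2$, and let $q\ge1$ be the smallest power of two with $1+N\le q^2\beta$. All episodes $i\le k$ are then $(f,q)$-good. Either condition in (11) gives $\sum\alpha_h\mu_h\le q\Lambda$. For the first, use $\alpha_h\le q\gamma$. For the second, (9) and Cauchy–Schwarz give the bound $\sqrt{2N\Lambda/400}\le q\Lambda$.

Optimality of least squares gives $N-2\sum M_i\le4$. Combining this with (12),
$$1+N\le9+40q\Lambda\le45q\Lambda.$$
If $q\ge2$, minimality gives $1+N>50q^2\Lambda$, a contradiction. So $q=1$, and $1+\|\hat f_{k+1}-\bar f\|_{k+1}^2\le45\Lambda+4\le\beta$. ∎

### B.4 Completing the Proof

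The first episode is always valid.

**Part (a).** Let $\bar P$ be the model in the cover closest to the accurate model. Its episode error is at most $\varepsilon+H(KH)^{-2}\le2\varepsilon$. Apply Lemmas B.2 and B.3, noting that $\beta d/\gamma\lesssim\iota^2d(\ell+\varepsilon K)$.

In the remaining parts, $\bar P$ is the accurate model itself.

**Part (b).** In a valid episode, apply (2) to the targets $V_{k,h+1}\mathbf 1\{h\le T\}$ and $W_h\mathbf 1\{h\le T\}$. By (4) and (5), we may take $v=21$. The expected remaining sum of the $\mu_h$ is thus at most $110\varepsilon$ at every history.

By Lemma F.3, with probability at least $1-\delta$, every valid episode has $\sum_{h\le T}\mu_h\le220\iota\varepsilon$. The first condition in (11) follows. All episodes are then valid by Lemma B.4 and induction, and Lemma B.2 applies as in (a).

**Parts (c) and (d).** We claim that $\sum_ht_h^2\le\eta^2$ in every episode. In (c), this holds with probability at least $1-\delta$ by (3) and Lemma F.3. In (d), it holds because $t_h\le\varepsilon$.

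Since $w_h\le H$ and $\mu_h\le2t_h$, we get $\sum w_h\mu_h^2\le4HK\eta^2\le\Lambda/400$. All episodes are valid by Lemma B.4.

In both cases we may take $\varepsilon_0\le\sqrt H\eta$. We may also assume $\beta d\le K$, since otherwise $\mathrm{Regret}(K)\le K\le\sqrt{\beta dK}$. Lemma B.2 gives
$$\mathrm{Regret}(K)\lesssim\sqrt{\beta dK}+\iota\sqrt H\eta K+\iota^2=\tilde O\big(\sqrt{d\ell K}+\sqrt{dH}\,\eta K\big).\qquad∎$$

## Appendix C. Proofs for Linear Mixture Models

### C.1 Proof of Lemma 4.6

The Bellman equation of $P_\theta$ gives $m_h=V_h(s_h)-r_h$, and hence $y_h=m_{h+1}+r_{h+1}$. Over any interval of steps $[a,b]$,
$$\sum_{h=a}^b(m_h^2-y_h^2)=m_a^2-y_b^2-\sum_{h=a}^{b-1}(y_h^2-m_{h+1}^2)\ge-1-2R\ge-3.$$
We also have $2m_h(m_h-y_h)=(m_h-y_h)^2+m_h^2-y_h^2$. So the sum of $2m_h(m_h-y_h)$ is at least $6$ over a closed block and at least $-3$ over an unfinished block. Telescoping gives
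$$\langle\theta,x\rangle-y=\Big(V_\theta^*-\sum_{h\le T}r_h-y_T\Big)+\sum_{j\le J}2^{j-J}\sum_{h\in\text{block }j}2m_h(m_h-y_h).$$

If block $J$ closes, the first term is at least $V_\theta^*-R-1$ and the second is at least $6$. Otherwise $T=H$, and the first term equals $V_\theta^*-R$. An unfinished block $j\ge2$ is offset by closed block $j-1$. The second term is therefore at least $-6\cdot2^{-J}\ge-1/K$. ∎

### C.2 Proof of Theorem 4.2

Let $\bar P=P_{\bar\theta}$ have rollout error at most $\varepsilon$.

**The accurate model survives.** On every trajectory, $\sum_{h\le T}(m_h-y_h)^2\le10J$. Under either $\bar P$ or $P^*$, the conditional variance of $y_h$ is at most the conditional mean of $(m_h-y_h)^2$. Thus the expected remaining total variance up to $T$ is at most $10J$, at every history and under both kernels.

By (2) and Lemma F.3, with probability at least $1-2\delta$, every episode satisfies
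$$\sum_{h\le T}|(P^*-\bar P)V_{h+1}|\lesssim\iota^{3/2}\varepsilon,\qquad\sum_{h\le T}\mathbb V_{P^*}V_{h+1}\lesssim\iota^2.$$

The coefficient $c_h\mathbf 1\{h\le T\}$ is known before $s_{h+1}$ is drawn. For each interval of $n$ consecutive episodes, apply Lemma F.1 to $\pm\sum c_h(y_h-P^*V_{h+1})$ with $\lambda=1/(3\sqrt n)$. Outside a further event of probability $\delta$, all intervals satisfy
$$\Big|\sum\big(\langle\bar\theta,x\rangle-y\big)\Big|\le\rho(n).$$
Hence $\bar\theta\in\Theta_i$ for every $i$.

**There are at most $I$ phases.** For a completed phase, Lemma 4.6 gives $\langle\theta_i,X_i\rangle-Y_i\ge\Gamma-1$. Therefore
$$\langle\theta_i-\bar\theta,X_i\rangle\ge2\sqrt I,\qquad|\langle\theta_i-\bar\theta,X_j\rangle|\le2\quad(j<i).$$
Let $G_i=(2B_\Theta)^{-2}\,\mathrm{Id}+\sum_{j<i}X_jX_j^\top$. Then $\|\theta_i-\bar\theta\|_{G_i}^2\le4i$. For $i\le I$, Cauchy–Schwarz gives $\|X_i\|_{G_i^{-1}}^2\ge1$, so $\det G_{i+1}\ge2\det G_i$.

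On the other hand, $\sum_i\|X_i\|\le3KH$. The determinant therefore grows by a factor of at most $(1+36B_\Theta^2K^2H^2)^d<2^I$. So phase $I$ is never completed.

**Regret.** We have $V^*\le V^*_{\bar\theta}+\varepsilon\le V^*_{\theta_i}+\varepsilon$. If phase $i$ lasts $n_i$ episodes, its stopping rule gives
$$\sum_k(V^*-R_k)\le\varepsilon K+\sum_i(\Gamma\rho(n_i)+1)\lesssim\iota^2\sqrt I\big(\sqrt{IK}+\varepsilon K\big).$$
By Azuma's inequality, replacing $R_k$ by $V^{\pi^k}$ costs $O(\sqrt{K\iota})$ with probability at least $1-\delta$. Since $I=\tilde O(d)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4.3

All constructions share one design. Let $n=2K$. The first action selects a branch $j\in[n]$, and later actions have no effect. There is an absorbing goal state, and the only reward is $r_H=\mathbf 1\{s_H=\text{goal}\}$.

Environment $i$ agrees with model $P_i$ on branch $i$. On any other branch it never reaches the goal, and its trajectory law does not depend on $i$. On branch $i$ there will be at least $H/3$ independent chances of success, each of probability $p\le1/H$. Its value is therefore at least $1-e^{-pH/3}\ge pH/6$.

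Draw $i$ uniformly. Until the learner selects branch $i$, its observations can be generated independently of $i$. It selects at most $K$ branches, so it misses $i$ with probability at least $1/2$. Its expected regret is thus at least $KpH/12$. It remains to construct each class with $pH=\min\{1,\mathsf A\varepsilon\}$.

### D.1 General Classes

Let $u=d$ in (a) and $u=\min\{d,H\}$ in (b). Put
$$\nu=\frac1{2u},\qquad a=\frac12\sqrt{\frac ud},\qquad m=\Big\lceil\frac3\nu\log(4n^2)\Big\rceil.$$
Branch $j$ has states $(j,x)$ for $x\in[m]$, and is entered with $x$ uniform. From $(j,x)$, model $P_i$ moves to the goal with probability $pg_i(j,x)$. Otherwise it redraws $x$ uniformly. On branches $j\ne i$, environment $i$ always redraws $x$.

Set $g_i(i,x)=1$. For $j\ne i$, choose $g_i(j,x)$ independently, equal to $a$ with probability $\nu$ and to $0$ otherwise. By Chernoff's bound, with probability at least $3/4$,
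$$\frac1m\sum_xg_i(j,x)\le2a\nu\quad\text{for all }i\ne j. \tag{13}$$

**Model errors.** Couple the draws of $x$ in the model and the environment. By (13), the episode error is at most $2pa\nu H$, which equals $pH/(2d)$ in (a). The rollout error is at most $pa(1+2\nu H)$. In (b), where $u\le H$, this is at most $pH/\sqrt{du}$. Both are at most $\varepsilon$ for our choice of $p$.

**Independent sequences.** Call a sequence of states $o_1,\dots,o_e$ and pairs $\{i_t,i_t'\}$ *independent* if $g_{i_t}$ and $g_{i_t'}$ differ at $o_t$ and agree at all earlier states. The states are then distinct. The pairs form a forest on $[n]$, because the earliest edge of a cycle would have equal endpoint values at its own state.

Fix distinct states and a forest. At $o_t$, the values must agree along all $e-t$ later edges. This is impossible if one of those edges touches the index whose value is $1$. Otherwise, revealing the values from the roots shows that it has probability at most $(1-\nu)^{e-t}$.

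Values at different states are independent. The probability that an independent sequence of length $e$ exists is therefore at most
$$(n^3m)^e\exp\big(-\nu e(e-1)/2\big).$$
This is at most $1/4$ for $e=1+\lceil(2/\nu)\log(4n^3m)\rceil$. Fix functions $g_i$ that satisfy (13) and have no independent sequence of this length.

**Generalized Eluder dimension.** All models agree at the initial state and at the goal. At a point $z$ with branch state $o$,
$$f_{P_i}(z)-f_{P_{i'}}(z)=c(z)\,(g_i-g_{i'})(o),\qquad|c(z)|\le1,$$
where $c(z)$ does not depend on $i,i'$. We absorb $c(z)^2$ into the weight.

Points of weight at most $1/(2KH)$ contribute at most one to the sum in Definition 3.2. Split the other points into $O(\log(KH))$ groups within which weights differ by a factor of at most two. Fix a group and discard its zero terms.

Let $\Delta_t=g_{i_t}-g_{i_t'}$ attain the supremum in term $t$. Let $n_t$ count the earlier points of the group at which $\Delta_t\ne0$. Nonzero values of $|\Delta_t|$ lie in $[a,1]$, so term $t$ is at most $4a^{-2}/(1+n_t)$.

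For every integer $q\ge1$, at most $qe$ indices have $n_t<q$. Indeed, as in Russo and Van Roy (2013), we can place each of them, in order, in one of $q$ lists on which $\Delta_t$ vanishes. Every list is an independent sequence.

It follows that $\sum_t1/(1+n_t)\lesssim e\log(KH)$. Since $1/(\nu a^2)=8d$, summing over groups gives
$$\dim_{\mathcal F}\lesssim ea^{-2}\log^2(KH)\lesssim d\log^3(dKH).$$

### D.2 Linear Mixtures

Choose a prime $q\gtrsim\sqrt d$ with $q^2+1\le d$. Take $n$ distinct polynomials over $\mathbb F_q$ of degree at most $\lceil\log_2n\rceil$. Let $\psi_i\in\mathbb R^{q^2}$ be the indicator of the graph of the $i$-th polynomial, scaled to unit norm. Then $g_{ij}=\langle\psi_i,\psi_j\rangle$ satisfies
$$g_{ii}=1,\qquad0\le g_{ij}\le\omega:=\lceil\log_2n\rceil/q\le1/2\quad(i\ne j).$$

Branch $j$ is a chain $(j,0),\dots,(j,m)$ followed by the goal, and is entered at $(j,0)$. Model $P_i$ advances from $(j,0)$ with probability $pg_{ij}$ and from later states with probability $g_{ij}$. Otherwise it moves to $(j,0)$.

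These probabilities are affine in $\psi_i$. Take $\theta_i=\sqrt2(1,\psi_i)$, and take as features the constant and linear coefficients divided by $\sqrt2$. This is a linear mixture with $B_\Theta=2$ and $\|\phi_V\|\le1$.

Environment $i$ equals $P_i$, except that $(j,0)$ is absorbing for $j\ne i$.

**Part (c).** Take $m=0$. The rollout error is at most $pH\omega$, so we may take $\mathsf A=1/\omega$.

**Part (d).** Take $m=\lceil\log_2H\rceil$. Branch $i$ offers $H-2-m\ge H/3$ chances of success. On a branch $j\ne i$, starting from any state, couple the model and the environment until they are at $(j,0)$. The environment stays there. At any fixed later time, the model is elsewhere with probability at most
$$\sum_{l=1}^mp\omega^l+Hp\omega^{m+1}\le3p\omega.$$
This bounds the marginal error, so we may take $\mathsf A=H/(3\omega)$. ∎

## Appendix E. Proof of Corollary 4.4

We revert to an earlier policy when a test fails, as do Krishnamurthy et al. (2021).

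Consider a run of $n\le K$ episodes with input $\varepsilon'\ge\varepsilon$. Since $\min\{n,d\ell\}\le\sqrt{d\ell n}$, its regret is at most $a\sqrt n+\mathsf A\varepsilon'n$, where $a=\tilde O(\sqrt{d\ell})$ and logarithms are absorbed into $\mathsf A$.

In epoch $j=0,1,\dots$, start a fresh run of $\min\{4^j,K\}$ episodes with input $\varepsilon_j=a/(\mathsf A2^j)$. Enlarge $a\ge1$ by a logarithmic factor if needed. By Azuma's inequality and a union bound, with probability at least $1-\delta$, all runs with $\varepsilon_j\ge\varepsilon$ obey their bounds, and
$$\Big|\sum(R_k-V^{\pi^k})\Big|\le a2^j$$
on every initial segment of every epoch $j$.

Score a completed epoch $i$ by its mean return minus $a2^{-i}$. Let $v$ be the largest score so far, or zero if that is larger. The *fallback* is a uniformly random policy from the epoch attaining $v$, or any policy if $v=0$. Its value is at least $v$. If $\sum(v-R_k)$ exceeds $3a2^j$ during epoch $j$, play the fallback in all remaining episodes.

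An epoch with $\varepsilon_j\ge\varepsilon$ has regret at most $2a2^j$ and does not trigger the test. When it ends, $v\ge V^*-4a2^{-j}$. Hence $V^*-v\le8\mathsf A\varepsilon$ from the first epoch with $\varepsilon_j<\varepsilon$ onward. If that is epoch zero, this is trivial because $\mathsf A\varepsilon>1$.

From then on, each episode costs at most $8\mathsf A\varepsilon$, with an additional $4a2^j+1$ for epoch $j$. Sampling the fallback adds $\tilde O(\sqrt K)$ by Azuma's inequality. After rescaling $\delta$, the total is $\tilde O(a\sqrt K+\mathsf A\varepsilon K)$. ∎

## Appendix F. Auxiliary Lemmas

**Lemma F.1 (Freedman's supermartingale).** *Let $x_t$ be martingale differences with $|x_t|\le c$ and conditional variances $s_t^2$. For $0<\lambda\le1/c$, the process $\exp(\lambda\sum x_t-\lambda^2\sum s_t^2)$ is a supermartingale. With probability at least $1-\delta$, at all times,*
$$\sum x_t\le\lambda\sum s_t^2+\lambda^{-1}\log(1/\delta).$$

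*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$, followed by Ville's inequality. ∎

**Lemma F.2.** *Let $X_t\in[0,c]$ be adapted. With probability at least $1-\delta$, each of $\sum X_t$ and $\sum\mathbb E[X_t\mid\text{past}]$ is at most twice the other plus $4c\log(2/\delta)$.*

*Proof.* The conditional variance is at most $c$ times the conditional mean. Apply Lemma F.1 with both signs and $\lambda=1/(2c)$. ∎

**Lemma F.3 (Khasminskii's inequality).** *Let $e_h\ge0$ be determined by $\tau_h$, with $\mathbb E[\sum_{j\ge h}e_j\mid\tau_h]\le c$ for all $h$. Then $\mathbb P(\sum_he_h\ge x)\le2\exp(-x/(2c))$.*

*Proof.* We have $(\sum_he_h)^n\le n!\sum_{h_1\le\dots\le h_n}e_{h_1}\cdots e_{h_n}$. Conditioning successively from the last index gives $\mathbb E(\sum_he_h)^n\le n!\,c^n$. Hence $\mathbb E\exp(\sum_he_h/(2c))\le2$, and Markov's inequality completes the proof. ∎
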